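# A Fourth-root Law for Streaming Principal Component Analysis over Asynchronous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of processors that estimates the principal eigenvector of a covariance matrix from a data stream returns noisy matrix–vector products, each after some delay. This paper asks which timings of these products make estimation possible, and answers the question up to logarithmic factors. Cut the time axis into cells, charge $1+(n/\sigma^2)^{1/4}$ for a cell that wholly contains $n$ products of variance $\sigma^2$, and call the least total charge the *capacity*. For eigengap $\Delta$, the threshold is a capacity of about $\Delta^{-1/2}$. Above it, a multiscale variant of Krasulina's method (MS-Krasulina) succeeds from a random start, in nearly linear memory, without knowing the timing. Below it, every algorithm fails on Gaussian data of polynomially large dimension. These results also determine the optimal wall-clock time for processors with arbitrary fixed speeds. On one such network this time is $\tilde\Theta(\Delta^{-1/2})$, whereas constant or increasing mini-batch sizes need $\Omega(\Delta^{-7/8})$, and any fixed number of distinct sizes loses a power of $1/\Delta$.

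## 1 Introduction

When data arrive too quickly for one processor, principal component analysis (PCA) has to be shared among many. Sharing raises the number of samples that can be processed, but it also delays their results. Processors may differ widely in speed and distance, and they may stall, join or leave. The usefulness of such a network depends both on how much work it does and on when each piece of work starts and ends. This paper identifies a single number that summarizes this timing for PCA.

### 1.1 Streaming PCA over a Network of Processors

Let $\Sigma\in\mathbb R^{d\times d}$ be the covariance matrix of the data and $q$ its principal eigenvector. Given a sample covariance matrix $A$, the method of Krasulina (1969) moves its estimate $v$ along

$$\xi=Av-\frac{v^{\mathsf T}Av}{\|v\|^2}\,v. \tag{1}$$

Raja and Bajwa (2020) introduced a distributed mini-batch version, DM-Krasulina. Each of $N$ identical processors evaluates (1) on $b$ fresh samples, the network averages the results, and samples that cannot be handled in time are discarded. They give conditions on the streaming, processing and communication rates under which the error is inversely proportional to the number of samples received.

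Their conditions are sufficient for one algorithm on a network that runs in lockstep. We ask for a condition on the network itself.

> Given the start and finish time of every local computation, when can *some* algorithm find the principal eigenvector?

Suppose that $\|\Sigma\|\le1$, the eigengap is $\Delta$, and each local computation has variance $\sigma^2$. Two obstacles are familiar. About $\sigma^2/\Delta^2$ computations are needed in total, and about $\Delta^{-1/2}$ of them must run one after another. The known accelerated methods ask for more, namely $\Delta^{-1/2}$ consecutive mini-batches that are all large. We show that the true requirement lies strictly between these.

### 1.2 Our Contributions

1. We define the capacity of a timing pattern and give one algorithm, MS-Krasulina, that succeeds on every pattern whose capacity exceeds $\Delta^{-1/2}$ by a polylogarithmic factor (Theorem 1).

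2. We prove that no algorithm succeeds in high dimension when the capacity is at most $\Delta^{-1/2}/128$ (Theorem 2). This holds for each individual pattern, with i.i.d. Gaussian samples, and for coordinators with unlimited memory and computation.

3. We determine the optimal wall-clock time, up to logarithmic factors, for arbitrary fixed processor speeds and every small target error (Corollary 1).

4. We show that mini-batches of many different sizes are necessary. Monotone schedules, and schedules with a bounded number of sizes, can be polynomially slower than MS-Krasulina (Corollary 2).

### 1.3 Related Work

**Streaming PCA.** Near-optimal sample complexity for a single processor is known through Oja's rule (Jain et al., 2016; Allen-Zhu and Li, 2017; Gu et al., 2026). These analyses make each update before the next product begins.

**Accelerated and distributed PCA.** De Sa et al. (2017) obtain $\tilde O(\Delta^{-1/2})$ iterations from a warm start, using a constant mini-batch size that scales as $\Delta^{-3/2}$. Aguié et al. (2026) obtain acceleration under adversarial errors, provided every product has error $O(\Delta)$. Garber et al. (2017) use one machine's stored data as a preconditioner, and Wang et al. (2026) compute eigenspaces asynchronously by incremental aggregation. We know of no earlier characterization of the feasible timing patterns.

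**Asynchronous stochastic optimization.** Woodworth et al. (2018) bound the power of a computation graph by its depth and size. For general smooth objectives, repeatedly collecting mini-batches of one fixed size is optimal under fixed and time-varying processor speeds (Tyurin and Richtárik, 2023; Tyurin, 2024). Variance reduction helps under stronger smoothness assumptions (Tovmasyan et al., 2026). Corollary 2 shows that for PCA no bounded number of sizes is optimal.

**Borrowed tools.** Our outer loop combines shift-and-invert with a shrinking shift (Garber et al., 2016) and preconditioned inverse iteration (Knyazev and Neymeyr, 2003). The inner iteration is aggregated momentum (Lucas et al., 2019); Yarotsky (2025) uses a related scale-free memory to withstand sampling noise. Variance reduction with nested or tree-structured reference points appears in Zhou et al. (2018) and Asi et al. (2021). We apply it to both position and velocity, which produces the exponent $1/4$. Rotational invariance is a standard route to matrix–vector lower bounds (Simchowitz et al., 2018; Chewi et al., 2023). The new step in our converse is a multiscale growth inequality for triangular matrices (Lemma 7).

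### 1.4 Notational Convention and Paper Organization

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$. The symbols $C_1,C_2,C_3$ denote sufficiently large absolute constants. The notation $\tilde O$ hides powers of $\log(d/(\Delta\varepsilon))$, where $\varepsilon$ is the target error.

Section 2 sets up the model, Section 3 describes the algorithm, and Section 4 states the results. Section 5 proves the theorems, with supporting lemmas proved in the appendices.

## 2 Problem Formulation and System Model

With $\|q\|=1$, the error of a nonzero estimate $v$ is $\Psi(v):=1-(q^{\mathsf T}v)^2/\|v\|^2$.

### 2.1 Data Model

The samples are i.i.d. with mean zero and covariance $\Sigma$. Each local computation uses the matrix $A=\frac1b\sum_{i=1}^b x_ix_i^{\mathsf T}$ formed from $b$ fresh samples. We assume the following for known $\Delta,\sigma>0$.

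**[A1]** *(Eigengap)* $\lambda_1\le1$ and $\lambda_1-\lambda_2\ge\Delta$.

**[A2]** *(Variance)* $\mathbb E\|(A-\Sigma)v\|^2\le\sigma^2\|v\|^2$ for all $v$.

Under [A1], one may take $\sigma^2=r^2/b$ if $\|x_i\|\le r$, and $\sigma^2=(d+1)/b$ for Gaussian samples.

### 2.2 System Model

A *job* is one round trip between a coordinator and a processor. Job $j$ occupies a closed interval $[s_j,s_j']$ with $0\le s_j<s_j'$. At time $s_j$ the coordinator issues a *query* $v_j$. The *answer* $A_jv_j$ is available from time $s_j'$ onward, where the $A_j$ are independent copies of $A$.

A *timing pattern* $\mathcal P$ is a family of $T$ such intervals. It is arbitrary but does not depend on the data. An *algorithm* is any possibly randomized rule that chooses each query from the answers then available, and returns an estimate after the last job. For example, DM-Krasulina is an algorithm on a pattern of synchronous rounds with $N$ jobs each.

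**Definition 1 (Capacity).** Let $\phi(n):=1+(n/\sigma^2)^{1/4}$. Partition $[0,\infty)$ into finitely many *cells* of the form $[a,a')$, and let $n_i$ be the number of jobs contained in the $i$-th cell. The capacity of $\mathcal P$ is

$$\operatorname{Cap}(\mathcal P):=\min_{\text{partitions}}\ \sum_i\phi(n_i).$$

A job that crosses a cut is counted in no cell. Using a single cell gives $\operatorname{Cap}\le1+(T/\sigma^2)^{1/4}$. Cutting through each of $K$ synchronous rounds gives $\operatorname{Cap}\le K+1$. These two partitions correspond to the two obstacles of Section 1.1.

Other partitions give new obstacles. Suppose one processor runs $n$ equal consecutive jobs while an arbitrarily large pool runs $K$ equal rounds over the same period. Cutting at the end of each round gives

$$\operatorname{Cap}\le1+K+K^{3/4}(n/\sigma^2)^{1/4}. \tag{2}$$

## 3 Proposed Distributed Stochastic Algorithm

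### 3.1 Mini-batch Requests

The coordinator collects mini-batches as in Tyurin and Richtárik (2023). It keeps one *request* open at a time, consisting of a vector $v$ and a size $B>0$. Every job that starts while the request is open receives the query $v$.

The request is *served* when $\lceil B\rceil$ of these jobs have finished, with ties broken by index. Their average answer is written $\hat A_Bv$, and the remaining answers are discarded. The next request opens at that instant.

Every occurrence of $\hat A_B$ below denotes a new request. Conditionally on the past, $\hat A_Bv$ has mean $\Sigma v$ and mean squared error at most $\sigma^2\|v\|^2/B$.

### 3.2 A Multiscale Linear Solver

For a shift $\bar\lambda$, put $H:=\bar\lambda I-\Sigma$ and $\hat H_B:=\bar\lambda I-\hat A_B$. Algorithm 1 approximates $H^{-1}f$. Given $\eta,\alpha\in(0,1)$, let $J$ be the least positive integer such that

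$$D:=2^{J-1}\ge\frac{2^{14}J^2}{\alpha\sqrt\eta}.$$

Put $\kappa:=2^{15}J^3$ and $\beta_j:=1-2^{-j}$ for $0\le j<J$. Let $\ell(t)$ be the largest power of two dividing $t$.

> **Algorithm 1: Solve**
>
> **Input:** A shift $\bar\lambda$ and a vector $f$
>
> **Initialize:** $w_0=u_0=y_0=y_0'=0$ and $p_0=\dots=p_{J-1}=0$
>
> For $t=1,\dots,D-1$:
> 1. $p_j\leftarrow\beta_jp_j+f-y_{t-1}$ for all $j$
> 2. $u_t\leftarrow\frac1{2J}\sum_jp_j$ and $w_t\leftarrow w_{t-1}+u_t$
> 3. $\ell\leftarrow\ell(t)$, $s\leftarrow t-\ell$, and $B\leftarrow\kappa\sigma^2\ell^4$
> 4. $y_t\leftarrow y_s+\ell y_s'+\hat H_B(w_t-w_s-\ell u_s)$
> 5. $y_t'\leftarrow y_s'+\hat H_B(u_t-u_s)$
>
> **Return:** $\bar w=\frac1D\sum_{t=0}^{D-1}w_t$

The vectors $y_t$ and $y_t'$ estimate $Hw_t$ and $Hu_t$. Only the deviation of the path from a straight line over the last $\ell$ steps is sent to the processors.

The indices needed after step $t$ are those obtained from $t$ by clearing its lowest binary digits, so $O(J)$ stored vectors suffice. For fixed mini-batches, the output is linear in $f$.

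### 3.3 Multiscale Krasulina's Method (MS-Krasulina)

Fix a target error $\varepsilon$ and a failure probability $\delta$ in $(0,1)$, and set

$$L:=\Big\lceil100\ln\frac{ed}{\Delta\varepsilon\delta}\Big\rceil,\qquad \eta:=\frac{\Delta}{800},\qquad \alpha:=\frac{\delta}{144L^4},\qquad K:=1+\Big\lceil\log_4\frac1\varepsilon\Big\rceil .$$

> **Algorithm 2: MS-Krasulina**
>
> **Initialize:** $\bar\lambda=2$
>
> **Initial epoch.** Repeat the following stage at most $L$ times:
> 1. Draw $z_0$ uniformly from the unit sphere, and set $z_l\leftarrow\mathrm{Solve}(\bar\lambda,z_{l-1})$ for $l=1,\dots,L$
> 2. Set $\hat\gamma\leftarrow\|z_L\|^{-1/L}$
> 3. If $\hat\gamma\le\Delta/200$, end the epoch; otherwise set $\bar\lambda\leftarrow\bar\lambda-\hat\gamma/4$
>
> **Final epoch.** Set $v_0\leftarrow z_L/\|z_L\|$. For $i=1,\dots,K$:
> 1. $B_i\leftarrow10^8\,4^i\sigma^2/(\delta\Delta^2)$
> 2. $\xi_i\leftarrow(I-v_{i-1}v_{i-1}^{\mathsf T})\hat A_{B_i}v_{i-1}$
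> 3. $v_i\leftarrow v_{i-1}+\mathrm{Solve}(\bar\lambda,\xi_i)$, rescaled to unit length
>
> **Return:** $v_K$

The final epoch moves along Krasulina's direction (1), with the solver in place of a scalar step size. If a division by zero occurs, the algorithm returns an arbitrary unit vector.

## 4 Convergence Analysis and Fundamental Limits

### 4.1 Convergence of MS-Krasulina (Algorithm 2)

**Theorem 1.** *Let [A1] and [A2] hold. On any pattern that always serves all its requests, MS-Krasulina returns $v$ with $\Psi(v)\le\varepsilon$ with probability at least $1-\delta$, and it stores $O(L)$ vectors. All requests are served whenever*

$$\operatorname{Cap}(\mathcal P)\ge\frac{C_1}{\sqrt\Delta}\Big(\frac{L^{10}}{\delta}+\frac1{(\delta\varepsilon)^{1/4}}\Big). \tag{3}$$

**Discussion.** For constant $\delta$, once the capacity passes $\tilde O(\Delta^{-1/2})$, the attainable error is $O(\Delta^{-2}\operatorname{Cap}^{-4})$. Thus $\sigma^2\operatorname{Cap}^4$ acts as an effective number of jobs.

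For a single processor with $\sigma\ge1$, each cut removes at most one job, so $\operatorname{Cap}\ge(T/\sigma^2)^{1/4}$. This recovers the rate $O(\sigma^2/(\Delta^2T))$. The algorithm is given neither the pattern nor $\lambda_1$.

### 4.2 A Converse for All Algorithms

**Theorem 2.** *Let $\mathcal P$ have $T\ge1$ jobs, let $\sigma^2=(d+1)/b$, and suppose that*

$$d\ge(T+\sigma+\sigma^{-1})^{C_2}\qquad\text{and}\qquad\operatorname{Cap}(\mathcal P)\le\frac1{128\sqrt\Delta}.$$

*Then for every algorithm there is a $\Sigma$ with $\lambda_1=1$ and $\lambda_2=1-\Delta$ such that, on samples from $\mathcal N(0,\Sigma)$, the output satisfies $\Psi(v)\ge1-d^{-1/2}$ with probability at least $0.9$.*

**Discussion.** For constant $\varepsilon$ and $\delta$, Theorems 1 and 2 locate the threshold for every pattern within a factor $O(\log^{10}(d/\Delta))$. The converse holds even if the algorithm knows the pattern and all the eigenvalues. Some condition on $d$ is unavoidable, since enough parallel jobs estimate all of $\Sigma$ in one round.

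As an example, take $\sigma=1$ and $n=1/\Delta$ in (2). This pattern has $1/\Delta$ sequential jobs and as many samples as one likes. Nevertheless, estimation requires $K=\Omega(\Delta^{-1/3})$ rounds of the pool.

### 4.3 Processors with Fixed Speeds

Suppose processor $i$ runs jobs back to back from time zero, each taking $\tau_i$ seconds including communication. Define

$$n(t):=\sum_{i=1}^N\lfloor t/\tau_i\rfloor,\qquad h(B):=\min\{t:n(t)\ge B\}.$$

We have $h(kB)\le kh(B)$ for positive integers $k$. A request of size $B$ takes at least $h(B)$ seconds. It takes at most $2h(B)$, because every processor with $\tau_i\le h(B)$ starts a new job within $h(B)$ seconds.

**Corollary 1.** *Let $\delta\le1/2$ be constant, $\varepsilon\le1/15$ and $\Delta\le2^{-18}$. Put*

$$t^*:=h\Big(\frac{\sigma^2}{\Delta^2\varepsilon}\Big)+\frac1{\sqrt\Delta}\,\sup_{1\le k\le\Delta^{-1/2}}\frac{h(\sigma^2k^4)}{k}.$$

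*MS-Krasulina finishes in time $\tilde O(t^*)$. Conversely, let $\sigma^2=(d+1)/b$ and $d\ge(n(t^*)+\sigma+\sigma^{-1})^{C_2}$. If an algorithm attains error $\varepsilon$ by time $t$ with probability at least $1/2$ for all Gaussian data satisfying [A1], then $t=\Omega(t^*)$.*

*Proof.* For each power of two $\ell<D$, a call to Solve makes $D/\ell$ requests of size $\kappa\sigma^2\ell^4$. Here $D=\tilde O(\Delta^{-1/2})$ and $\kappa=\tilde O(1)$. Taking $k=\min\{\ell,\Delta^{-1/2}\}$ shows that these requests take time $\tilde O(t^*)$. There are $\tilde O(1)$ values of $\ell$ and $\tilde O(1)$ calls. Each of the $K$ other requests takes time $O(t^*)$.

For the converse we may assume $t\le t^*$. A cell of length $h(\sigma^2k^4)$ contains fewer than $\sigma^2k^4$ jobs. Hence, for $k\ge1$,

$$\operatorname{Cap}\le2k\Big(1+\frac{t}{h(\sigma^2k^4)}\Big).$$

Theorem 2 then gives $t\ge h(\sigma^2k^4)/(512k\sqrt\Delta)$ for $1\le k\le\Delta^{-1/2}/512$. Extending this range to $\Delta^{-1/2}$ changes the supremum by at most a constant factor.

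The first term of $t^*$ comes from the usual Fano argument (cf. Vu and Lei, 2012). Take $e^{\Omega(d)}$ unit vectors $\omega\in\mathbb R^{d-1}$ with pairwise inner products in $[-\frac12,\frac12]$. Put $q=(\sqrt{1-10\varepsilon},\sqrt{10\varepsilon}\,\omega)$ and $\Sigma=(1-\Delta)I+\Delta qq^{\mathsf T}$.

The angle $\theta$ between two such vectors $q$ satisfies $5\varepsilon\le\sin^2\theta\le30\varepsilon$, so an estimate with error $\varepsilon$ identifies $q$. The Kullback–Leibler divergence per sample is $\Delta^2\sin^2\theta/(2-2\Delta)\le20\Delta^2\varepsilon$. Fano's inequality gives $b\,n(t)=\Omega(d/(\Delta^2\varepsilon))$, and so $t=\Omega(h(\sigma^2/(\Delta^2\varepsilon)))$. ∎

For $N$ identical processors, as in Raja and Bajwa (2020), the formula becomes

$$t^*\asymp\tau\Big(\frac1{\sqrt\Delta}+\frac{\sigma^2}{N\Delta^2\varepsilon}\Big).$$

Only the two extreme values of $k$ matter there. In the next network, all values matter.

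**Corollary 2.** *Let $\varepsilon=\delta=1/15$, $\Delta\le2^{-18}$, $d=\lceil\Delta^{-C_3}\rceil$ and $b=d+1$, so that $\sigma=1$ for Gaussian data. Let the network have $16^j$ processors with $\tau=2^j$ for each $0\le j\le\lceil\frac12\log_2(1/\Delta)\rceil$. Then MS-Krasulina finishes in time $\tilde O(\Delta^{-1/2})$.*

*Consider any method with the same accuracy guarantee that sees the data only through requests of predetermined sizes. It needs time*

1. *$\Omega(\Delta^{-7/8})$ if the sizes are monotone, and*
2. *$\Omega(\Delta^{-1/2-3/(8p)})$ if the sizes take at most $p$ distinct values.*

*Proof.* We have $h(k^4)\le2k$ for $1\le k\le\Delta^{-1/2}$, so $t^*=O(\Delta^{-1/2})$. Also $n(t)\le\frac87t^4$, so $h(B)\ge B^{1/4}/2$ for all $B$.

Round the method's sizes up to integers and write them as $k_i^4$. Its running time is at least $W/2$, where $W:=\sum_ik_i$. We may assume $W\le1/\Delta$. The method can be run on the pattern whose $i$-th batch consists of $k_i^4$ copies of $[i-1,i]$. That pattern has at most $\Delta^{-4}$ jobs, so Theorem 2 forces $\operatorname{Cap}>1/(128\sqrt\Delta)$.

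For monotone sizes, cut through the $m:=\lfloor1/(256\sqrt\Delta)\rfloor$ largest batches, or through all batches if there are fewer. The other jobs lie in one cell and number at most $W(W/m)^3$. Thus $2m<m+1+Wm^{-3/4}$, which proves the first claim.

For the second claim, let $x_1<\dots<x_p$ be the distinct values of $k_i$, decreasing $p$ if necessary, and put $x_{p+1}:=W$. Cutting through every batch gives $\operatorname{Cap}\le2W/x_1$. Cutting through the batches with $k_i>x_l$ leaves at most $2W/x_{l+1}$ cells, which contain at most $Wx_l^3$ jobs in total. Hölder's inequality gives

$$\operatorname{Cap}\le4W(x_l/x_{l+1})^{3/4}.$$

With $\rho:=4W/\operatorname{Cap}$, we have $x_1\le\rho$ and $x_{l+1}/x_l\le\rho^{4/3}$. Hence $W\le\rho^{1+4p/3}$, which rearranges to $W\ge(\operatorname{Cap}/4)^{1+3/(4p)}$. ∎

**Discussion.** The first bound applies to Krasulina's and Oja's updates and to the momentum method of De Sa et al. (2017), for any step sizes and any constant or growing mini-batch size. Two-level variance reduction with two sizes needs time $\Omega(\Delta^{-11/16})$.

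## 5 Proofs of the Main Results

We analyze the solver first, then the two epochs of MS-Krasulina, and finally the converse.

### 5.1 The Solver

**Theorem 3.** *If $\eta I\preceq H\preceq2I$, the output of Algorithm 1 satisfies $\mathbb E\|f-H\bar w\|^2\le\alpha\|f\|^2$.*

For $0\le t<D$, define

$$r_t:=f-y_t,\qquad e_t:=Hw_t-y_t,\qquad a_t:=u_t-u_{t-1},$$

with $u_{-1}=0$. Define also

$$\Phi(z):=\frac1{2J}\sum_{j=0}^{J-1}\frac{z}{(1-z)(1-\beta_jz)},\qquad Q_\mu(z):=(1-z)\big(1+\mu\Phi(z)\big).$$

The first lemma shows that the iteration amplifies errors by only a factor $O(J)$. The second bounds those errors by the acceleration $a_t$ of the path.

**Lemma 1.** *For $\mu\in[\eta,2]$, the function $Q_\mu$ has no zero in the closed unit disk, and*

$$|Q_\mu(e^{i\theta})|\ge\frac{\max\{|\sin(\theta/2)|,\sqrt\eta\}}{32J}.$$

*Proof.* See Appendix A.1.

**Lemma 2.** $\displaystyle\sum_{t<D}\mathbb E\|e_t\|^2\le\frac{2J}{\kappa}\sum_{t<D}\mathbb E\|a_t\|^2.$

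*Proof.* See Appendix A.2.

*Proof of Theorem 3.* Work in one eigendirection of $H$, with eigenvalue $\mu$, and write $r(z)=\sum_{t<D}r_tz^t$ and similarly for the other sequences. Steps 1 and 2 give $w=\Phi r$ modulo $z^D$. Since $r_t=f+e_t-\mu w_t$, we obtain

$$r(z)=\frac{f+(1-z)e(z)}{Q_\mu(z)},\qquad a(z)=(1-z)^2\Phi(z)\,r(z)\pmod{z^D}.$$

By Lemma 1, $|(1-z)/Q_\mu|\le64J$ on the unit circle. Using $\sin(\theta/2)\ge\theta/\pi$ on $[0,\pi]$, the mean of $|Q_\mu|^{-2}$ over the circle is at most

$$2^{10}J^2\int_0^1\frac{dx}{\max\{x,\sqrt\eta\}^2}\le\frac{2^{11}J^2}{\sqrt\eta}.$$

Moreover, $|1-z|\le2|1-\beta_jz|$ on the disk, so $|(1-z)^2\Phi|\le1$ there. Parseval's identity, summed over the eigendirections, gives

$$\sum_{t<D}\|r_t\|^2\le\frac{2^{12}J^2}{\sqrt\eta}\|f\|^2+2^{13}J^2\sum_{t<D}\|e_t\|^2,\qquad\sum_{t<D}\|a_t\|^2\le\sum_{t<D}\|r_t\|^2 .$$

All these quantities have finite expectations by [A2]. Lemma 2 yields $\sum\mathbb E\|e_t\|^2\le2^{-14}J^{-2}\sum\mathbb E\|r_t\|^2$, and therefore

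$$\sum_{t<D}\mathbb E\|r_t\|^2\le2^{13}J^2\eta^{-1/2}\|f\|^2.$$

Since $f-Hw_t=r_t-e_t$, the sum $\sum\mathbb E\|f-Hw_t\|^2$ is at most twice this bound. Convexity and the choice of $D$ finish the proof. ∎

### 5.2 Initial Epoch

Put $\gamma:=\bar\lambda-\lambda_1$ and $\nu:=1/(4L)\le1/400$. Call a run of Solve *accurate* if $\|f-H\bar w\|\le\nu\|f\|$. When $\gamma\ge\eta$, Theorem 3 and Markov's inequality show that a run is inaccurate with conditional probability at most $\alpha/\nu^2=\delta/(9L^2)$.

We track the potential

$$\varphi(v):=\frac{\|(\lambda_1I-\Sigma)v\|}{\Delta\|v\|}\ \ge\ \sqrt{\Psi(v)}.$$

**Lemma 3.** *Suppose a stage starts with $\gamma\ge\eta$. With conditional probability at least $1-\delta/(3L)$, both of the following hold:*

1. *$\gamma/2\le\hat\gamma\le2\gamma$;*
2. *if $\gamma\le\Delta/100$, then $\varphi(z_L)\le1/25$.*

*Proof.* See Appendix B.1.

### 5.3 Final Epoch

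Let $\epsilon_i:=\|(\hat A_{B_i}-\Sigma)v_{i-1}\|/\Delta$ be the scaled error of the $i$-th Krasulina mini-batch.

**Lemma 4.** *Suppose $\eta\le\gamma\le\Delta/100$, $\varphi(v_{i-1})\le1/25$ and $\epsilon_i\le10^{-4}$. If the run of Solve in iteration $i$ is accurate, then*

$$\varphi(v_i)\le\tfrac18\varphi(v_{i-1})+4\epsilon_i\le\tfrac1{25}.$$

*Proof.* See Appendix B.2.

The next lemma connects the request sizes to the capacity.

**Lemma 5.** *If the sizes $B$ of the requests satisfy $\sum\phi(B)<\operatorname{Cap}(\mathcal P)$, then every request is served.*

*Proof.* Suppose some request is never served. Cut the time axis at the times when the earlier requests were served. Each cell then corresponds to one request, and the cell of a request of size $B$ contains at most $\lceil B\rceil-1<B$ jobs. This gives $\operatorname{Cap}(\mathcal P)\le\sum\phi(B)$, a contradiction. ∎

*Proof of Theorem 1.* Initially $1\le\gamma\le2$. Suppose the conclusion of Lemma 3 holds in a stage that does not end the epoch. Then $\gamma>\Delta/400$ at its start, and $\gamma$ is multiplied by a factor in $[1/2,7/8]$. Thus $\gamma\ge\eta$ is preserved.

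Since $2(7/8)^{L-1}<\Delta/400$, the stopping test is met within $L$ stages. With probability at least $1-\delta/3$, the epoch therefore ends with $\eta\le\gamma\le\Delta/100$ and $\varphi(v_0)\le1/25$.

In the final epoch, $\mathbb E\epsilon_i^2\le10^{-8}\delta4^{-i}$. We exclude three further events.

- Some $\epsilon_i$ exceeds $10^{-4}$. This has probability at most $\delta/3$.
- One of the $K\le L$ runs of Solve is inaccurate. This has probability at most $\delta/6$.
- The sum $4\sum_i8^{i-K}\epsilon_i$ exceeds $2^{-K}$. Its root mean square is at most $10^{-3}\sqrt\delta\,2^{-K}$, so this has probability at most $\delta/6$.

Outside these events, Lemma 4 gives $\varphi(v_K)\le8^{-K}+2^{-K}$. Hence $\Psi(v_K)\le4^{1-K}\le\varepsilon$.

It remains to bound $\sum\phi(B)$. We have $J=O(L)$ and $D=O(J^2/(\alpha\sqrt\eta))$. Summing over powers of two $\ell<D$, one run of Solve contributes

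$$\sum_\ell\frac D\ell\big(1+\kappa^{1/4}\ell\big)=O(J^2D)=O\Big(\frac{L^8}{\delta\sqrt\Delta}\Big).$$

There are at most $2L^2$ runs. The remaining requests contribute $K+O((\delta\varepsilon\Delta^2)^{-1/4})$. Lemma 5 now shows that (3) suffices. ∎

### 5.4 The Converse

We first express the queries of an arbitrary algorithm through a triangular linear recursion. The sampling noise limits the coefficients of this recursion inside each cell. Those limits then prevent the recursion from amplifying the principal eigenvector.

Fix a partition that attains the capacity. We may assume that all queries and the output are unit vectors. For each cell in turn, list two groups of jobs:

- the *inner group*, consisting of the $n_i$ jobs contained in the cell, ordered by start time;
- the *crossing group*, consisting of the other jobs that start in the cell.

Regard the output as the only crossing query of the last cell, with an answer that is never used. There are then $m:=T+1$ queries. Each depends only on answers to jobs listed before it. A crossing query does not depend on any answer from its own group.

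Let $\Sigma=O\Lambda O^{\mathsf T}$, where $O$ is Haar distributed and the diagonal matrix $\Lambda$ has these eigenvalues:

- the value $1$, with multiplicity one;
- the $m$ Chebyshev nodes of $[\frac34-\Delta,1-\Delta]$, each with multiplicity $\lfloor d/(4m)\rfloor\ge d/(8m)$;
- the value $\lambda_2=1-\Delta$, with the remaining multiplicity, which is at least $d/2$.

Since $\operatorname{Cap}\ge1$, the hypothesis forces $\Delta<1/4$. All eigenvalues therefore lie in $[1/2,1]$. Let $V\in\mathbb R^{m\times d}$ have as its rows the queries, written in the eigenbasis.

**Lemma 6.** *The matrix $V$ can be realized, with its correct distribution, together with independent standard Gaussian matrices $G,G'\in\mathbb R^{m\times d}$ so that*

$$V=C\big(V\Lambda+d^{-1/2}SG\Lambda^{1/2}\big)+d^{-1/2}EG'. \tag{4}$$

*Here $C,E,S$ are random $m\times m$ matrices that may depend on $G$ and $G'$. The matrix $C$ is strictly lower triangular, and its diagonal block on each crossing group is zero. The matrix $S$ is diagonal, and $\min_jS_{jj}^2\ge\sigma^2/16$ with probability at least $1-3me^{-b/8}$.*

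*Proof.* See Appendix C.1.

**Lemma 7.** *Let $R$ be strictly lower triangular, with its indices split into consecutive groups whose diagonal blocks are $R_1,R_2,\dots$. Let $M\ge2$, and suppose that $\|R\|\le M$ and $\|(I+zR)^{-1}\|\le M$ for all $z\in[0,1/4]$. If*

$$\sum_i\big(1+\|R_i\|^{1/2}\big)\le\frac1{32\sqrt\Delta},$$

*then $\|(I-\Delta R)^{-1}\|\le M^2$.*

*Proof.* See Appendix C.2.

*Proof of Theorem 2.* Stack $G$ above $G'$ to form $Z\in\mathbb R^{2m\times d}$. For an eigenvalue $x$ of multiplicity $d_x$, let $V_x$ and $Z_x$ consist of the corresponding columns. Equation (4) gives

$$V_x=d^{-1/2}F(x)Z_x,\qquad F(x):=(I-xC)^{-1}\big[\sqrt x\,CS,\ E\big].$$

The least singular value of a standard Gaussian $k\times n$ matrix with $k\le n$ is at least $\sqrt n-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001). For large $C_2$, both $d$ and $b=(d+1)/\sigma^2$ exceed a large power of $m$. Using this bound, Lemma 6 and Markov's inequality, the following hold together with probability at least $0.9$:

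$$\sigma_{\min}(Z_x)\ge\tfrac12\sqrt{d_x}\ \text{ for all eigenvalues }x\ne1,\qquad\min_jS_{jj}^2\ge\frac{\sigma^2}{16},\qquad\|Z_1\|\le10\sqrt m .$$

The rest of the argument is deterministic on this event.

The rows of $V$ have unit norm. So for each eigenvalue $x\ne1$, every row of $F(x)$ has squared norm at most $4d/d_x$. Define

$$R(x):=(I-xC)^{-1}C,\qquad R:=R(\lambda_2).$$

The first block of $F(x)$ is $\sqrt x\,R(x)S$. Hence every row of $R(x)$ has squared norm at most $128d/(\sigma^2d_x)$. We use this bound twice.

*At $x=\lambda_2$.* Every row of $R$ has norm at most $16/\sigma$. The diagonal block of $R$ on the $i$-th inner group thus has norm at most $16\sqrt{n_i}/\sigma$. Its diagonal blocks on the crossing groups vanish, because those of $C$ do. Summing over all nonempty groups,

$$\sum\big(1+\|R_i\|^{1/2}\big)\le\sum_{\text{cells}}\Big(2+4\Big(\frac{n_i}{\sigma^2}\Big)^{1/4}\Big)\le4\operatorname{Cap}(\mathcal P)\le\frac1{32\sqrt\Delta}.$$

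*At the Chebyshev nodes.* Here $\|R(x)\|\le32m/\sigma$. The function $R(x)$ is a matrix polynomial of degree less than $m$, and the Lebesgue constant of these nodes is at most $1+\frac2\pi\ln m\le m$ (Rivlin, 1974). Therefore $\|R(x)\|\le32m^2/\sigma$ throughout $[\lambda_2-\frac14,\lambda_2]$.

Now

$$(I+zR)^{-1}=\big(I-(\lambda_2-z)C\big)^{-1}(I-\lambda_2C)=I-zR(\lambda_2-z).$$

Lemma 7 therefore applies with $M:=2+16m^2/\sigma$. Taking $z=-\Delta$ in the same identity gives

$$F(1)=(I-\Delta R)^{-1}(I-\lambda_2C)^{-1}[CS,\ E].$$

It follows that $\|F(1)\|\le\sqrt2\,M^2\|F(\lambda_2)\|\le4\sqrt m\,M^2$. The output $v$ is the last query, so

$$|q^{\mathsf T}v|\le\|V_1\|\le\frac{40mM^2}{\sqrt d}\le d^{-1/4}$$

when $C_2$ is large. This holds with probability at least $0.9$ on average over $O$, and hence for some fixed $O$. ∎

## 6 Conclusion

Up to logarithmic factors, a network can find a principal eigenvector in high dimension exactly when its capacity reaches $\Delta^{-1/2}$. One schedule of mini-batch sizes attains this threshold on every timing pattern, and no bounded set of sizes does.

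We have not optimized the constants or the power of the logarithm, and we report no experiments. The dependence on $\varepsilon$ is shown to be optimal for fixed speeds, but not for every pattern. The converse uses Gaussian samples in a dimension polynomially larger than the number of jobs, and it assumes that each job returns one product. Moderate dimensions, richer jobs and the estimation of several eigenvectors are not covered.

## Appendix A: Proofs of Lemmas for the Solver

### A.1 Proof of Lemma 1

For $z\ne0$, write $\Phi=\frac1{2J}\sum_j1/\psi_j$, where $\psi_j(z):=z^{-1}+\beta_jz-(1+\beta_j)$.

First let $|z|<1$. If $z$ is not real, the numbers $\operatorname{Im}\psi_j=-(|z|^{-2}-\beta_j)\operatorname{Im}z$ are nonzero and share one sign, so $\Phi(z)$ is not real. If $0\le z<1$, then $\Phi(z)\ge0$. If $-1<z<0$, then $|\Phi(z)|\le1/4$. In each case $1+\mu\Phi(z)\ne0$.

On the circle, symmetry and continuity let us assume $0<\theta\le\pi$. With $s:=\sin(\theta/2)$ and $c:=\cos(\theta/2)$,

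$$\psi_j(e^{i\theta})=-2s\big((1+\beta_j)s+i2^{-j}c\big),\qquad|Q_\mu|=2s\,|1+\mu\Phi|.$$

In particular, $|\Phi|\le1/(4s^2)$ and every $\operatorname{Im}(1/\psi_j)$ is nonnegative.

*Case I: $s^2\ge\mu/3$.* Then $\mu|\Phi|\le3/4$, so $|Q_\mu|\ge s/2\ge\max\{s,\sqrt\eta\}/4$.

*Case II: $s^2<\mu/3$.* Then $c\ge1/2$. Put $x:=\max\{s,1/D\}$, which is at most $\sqrt\mu$ because $D\ge\eta^{-1/2}$. Since $1/D\le x\le1$, there is an index $j<J$ with $x\le2^{-j}<2x$. For this index,

$$\operatorname{Im}\frac1{\psi_j}=\frac{2^{-j}c}{2s\big((1+\beta_j)^2s^2+4^{-j}c^2\big)}\ge\frac1{32sx}.$$

Consequently,

$$|Q_\mu|\ge2s\mu\operatorname{Im}\Phi\ge\frac{\mu}{32Jx}\ge\frac{\sqrt\mu}{32J}\ge\frac{\max\{s,\sqrt\eta\}}{32J}.\qquad∎$$

### A.2 Proof of Lemma 2

Let $I_k:=\{k-\ell(k)+1,\dots,k\}$. The two vectors submitted at step $k$ are

$$\sum_{i\in I_k}(k-i+1)a_i\qquad\text{and}\qquad\sum_{i\in I_k}a_i .$$

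By Cauchy–Schwarz, their squared norms are at most $\ell(k)^3\sum_{I_k}\|a_i\|^2$ and $\ell(k)\sum_{I_k}\|a_i\|^2$, respectively.

Let $\zeta_k$ and $\zeta_k'$ be the errors of the two products, taken as exact minus estimated. Unrolling Steps 4 and 5 gives

$$e_t=\sum_{k\ge1:\ k\le t<k+\ell(k)}\big(\zeta_k+(t-k)\zeta_k'\big).$$

The indices in this sum are $t$ and the nonzero numbers obtained by successively clearing its lowest nonzero binary digits.

The product errors are martingale differences, so they are orthogonal in mean square. The requests at step $k$ have size $\kappa\sigma^2\ell(k)^4$, and $t-k<\ell(k)$. Therefore

$$\mathbb E\|e_t\|^2\le\sum_{k:\ k\le t<k+\ell(k)}\frac2{\kappa\,\ell(k)}\sum_{i\in I_k}\mathbb E\|a_i\|^2 .$$

Now sum over $t<D$. Each $k$ occurs for at most $\ell(k)$ values of $t$. Each $i$ belongs to at most one set $I_k$ of each size, and there are fewer than $J$ sizes. ∎

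## Appendix B: Proofs of Lemmas for the Two Epochs

### B.1 Proof of Lemma 3

Condition on the past. The runs of Solve in this stage are independent random linear maps $X_1,\dots,X_L$, which are also independent of $z_0$. For the analysis, apply the same maps to $q$: let $z_0':=q$ and $z_l':=X_lz_{l-1}'$. With probability at least $1-2\delta/(9L)$, all $2L$ runs along the two sequences are accurate.

For a fixed vector $y$ and a uniform unit vector $z_0$, we have $\mathbb P(|y^{\mathsf T}z_0|<p\|y\|/\sqrt d)\le p$. Apply this with $y=(X_L\cdots X_1)^{\mathsf T}q$, for which $\|y\|\ge|q^{\mathsf T}z_L'|$. With probability at least $1-\delta/(9L)$,

$$|q^{\mathsf T}z_L|\ge\frac{\delta}{9L\sqrt d}\,|q^{\mathsf T}z_L'|.$$

Assume both events. Since $\|\gamma H^{-1}\|=1$ and $\gamma H^{-1}q=q$, accuracy gives

$$\|\gamma^lz_l'-q\|\le\|\gamma^{l-1}z_{l-1}'-q\|+\nu\|\gamma^{l-1}z_{l-1}'\|.$$

By induction, $\|\gamma^Lz_L'-q\|\le(1+\nu)^L-1\le1/2$. Our choice of $L$ ensures $2^L\ge18L\sqrt d/\delta$, so $\|z_L\|\ge(2\gamma)^{-L}$. Accuracy also gives $\|z_L\|\le(2/\gamma)^L$. This proves the first claim.

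Now let $\gamma\le\Delta/100$. By the lower bound on $\|z_L\|$, some $l$ satisfies

$$\|z_l\|\ge\|z_{l-1}\|/(2\gamma). \tag{5}$$

For any such $l$,

$$\|(\lambda_1I-\Sigma)z_l\|\le\|Hz_l\|\le2\|z_{l-1}\|\le4\gamma\|z_l\|.$$

Thus $\varphi(z_l)\le1/25$, and so $|q^{\mathsf T}z_l|\ge0.99\|z_l\|$. If $l<L$, then

$$\gamma\|z_{l+1}\|\ge|q^{\mathsf T}Hz_{l+1}|\ge(0.99-\nu)\|z_l\|,$$

so (5) also holds for $l+1$. It therefore holds for $L$, which proves the second claim. ∎

### B.2 Proof of Lemma 4

Write $v:=v_{i-1}$, $\varphi:=\varphi(v)$, $\rho:=v^{\mathsf T}\Sigma v$ and $\omega:=\bar\lambda-\rho\ge\gamma$. Let $v'$ be the new iterate before rescaling.

The Rayleigh quotient minimizes the residual, so $\|(\Sigma-\rho I)v\|\le\Delta\varphi$. Also, $\xi_i$ is within $\Delta\epsilon_i$ of $(\Sigma-\rho I)v$. Accuracy then gives

$$Hv'=\omega v+e,\qquad\|e\|\le\Delta(\nu\varphi+2\epsilon_i)\le3\cdot10^{-4}\Delta\le\gamma/4 .$$

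Taking the component along $q$ yields $\gamma\|v'\|\ge0.99\,\omega-\gamma/4\ge\omega/2$. Taking the orthogonal component yields

$$\|(\lambda_1I-\Sigma)v'\|\le\|(I-qq^{\mathsf T})Hv'\|\le\omega\varphi+\|e\|.$$

Dividing these bounds,

$$\varphi(v')\le\frac{2\gamma}\Delta\varphi+\frac{2\|e\|}\Delta\le\Big(\frac1{50}+2\nu\Big)\varphi+4\epsilon_i\le\frac\varphi8+4\epsilon_i.\qquad∎$$

## Appendix C: Proofs of Lemmas for the Converse

### C.1 Proof of Lemma 6

Condition on the algorithm's random seed. Form a transcript by going through the groups in order. In an inner group, follow each query by its answer. In a crossing group, record all queries and then all answers. Each query is then a function of earlier entries. Let $u_1,u_2,\dots$ be the entries multiplied by $O^{\mathsf T}$.

*Queries.* Let $\mathcal G_k$ be the group of orthogonal matrices that fix $u_1,\dots,u_k$. We claim that, given these entries, the law of $O$ is invariant under $O\mapsto OU$ for $U\in\mathcal G_k$. This holds for $k=0$.

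If $u_k$ is an answer, it is conditionally independent of $O$, because $O^{\mathsf T}A_jO$ is independent of $O$ and of the earlier entries. The claim is preserved.

If $u_k$ is a query, then $u_k=O^{\mathsf T}f(Ou_1,\dots,Ou_{k-1})$ for some function $f$. The conditional law of $(O,u_k)$ is therefore invariant under

$$(O,u_k)\mapsto(OU,U^{\mathsf T}u_k),\qquad U\in\mathcal G_{k-1}.$$

Take $U$ independent and Haar on $\mathcal G_{k-1}$. Given $O$, $u_k$ and $U^{\mathsf T}u_k$, the law of $U$ is invariant under right multiplication by the stabilizer of $U^{\mathsf T}u_k$ in $\mathcal G_{k-1}$. This proves the claim for $k$.

The same invariance shows that the part of a query orthogonal to the earlier entries has a uniform direction. That direction is conditionally independent of its length and of the remaining part of the query. We may generate it by projecting a fresh standard Gaussian vector $g_j'$. By induction, query $j$ is a linear combination of $g_1',\dots,g_j'$ and the answers that precede it in the transcript.

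*Answers.* Let $v$ be a unit query in the eigenbasis, and put $\hat v:=\Lambda^{1/2}v/\|\Lambda^{1/2}v\|$. For independent standard Gaussian vectors $z_1,\dots,z_b$, the sum $\sum_lz_lz_l^{\mathsf T}\hat v$ has the law of

$$\chi^2\hat v+\chi(I-\hat v\hat v^{\mathsf T})g_j .$$

Here $\chi^2$ is chi-squared with $b$ degrees of freedom and $g_j$ is an independent standard Gaussian vector. We generate each answer in this way. It is then almost surely a nonzero multiple of

$$\Lambda v+d^{-1/2}S_{jj}\Lambda^{1/2}g_j,\qquad S_{jj}:=\frac{\sqrt d\,\|\Lambda^{1/2}v\|}{\chi-\hat v^{\mathsf T}g_j}.$$

Gaussian concentration gives $|\chi-\hat v^{\mathsf T}g_j|\le2\sqrt b$ with probability at least $1-3e^{-b/8}$. In that case $S_{jj}^2\ge d/(8b)\ge\sigma^2/16$.

Taking $g_j$ and $g_j'$ as the rows of $G$ and $G'$ gives (4). The zero pattern of $C$ follows from the order of the transcript. ∎

### C.2 Proof of Lemma 7

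For a run $\mathcal I$ of consecutive groups, let $R_{\mathcal I}$ be the corresponding principal submatrix, and define

$$U_{\mathcal I}(\zeta):=\log_M\big\|(I+\zeta^2R_{\mathcal I})^{-1}\big\|,\qquad\zeta\in\mathbb C.$$

This inverse is a matrix polynomial with unit diagonal, so $U_{\mathcal I}$ is continuous, nonnegative and subharmonic. By triangularity, the inverse is a submatrix of $(I+\zeta^2R)^{-1}$. Hence

$$U_{\mathcal I}\le1\quad\text{on the real interval }[-\tfrac12,\tfrac12]. \tag{6}$$

Suppose $\mathcal I$ consists of a run $\mathcal I_1$ followed by a run $\mathcal I_2$. Let $P_1,P_2$ be their inverses, and let $R_{21}$ be the off-diagonal block of $R_{\mathcal I}$. Then

$$(I+\zeta^2R_{\mathcal I})^{-1}=\begin{pmatrix}I&0\\0&P_2\end{pmatrix}\begin{pmatrix}I&0\\-\zeta^2R_{21}&I\end{pmatrix}\begin{pmatrix}P_1&0\\0&I\end{pmatrix}.$$

For $|\zeta|\le1/2$, the middle factor has norm at most $1+M/4\le M$. Therefore

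$$U_{\mathcal I}\le U_{\mathcal I_1}+U_{\mathcal I_2}+1\quad\text{for }|\zeta|\le\tfrac12. \tag{7}$$

Define the *level* $j_i$ of group $i$ as the least integer $j\ge0$ with $\|R_i\|\le4^j$. Put

$$w(\mathcal I):=\sum_{i\in\mathcal I}2^{j_i},\qquad\mathbb D_j:=\{\zeta:|\zeta|\le2^{-j-1},\ \operatorname{Im}\zeta\ge0\}.$$

By the Neumann series, a single group of level $j$ has $U\le\log_M(4/3)\le1$ on $\mathbb D_j$.

*Claim. If every group in $\mathcal I$ has level at most $j$, then*

$$U_{\mathcal I}(\zeta)\le1+16\,w(\mathcal I)\operatorname{Im}\zeta\quad\text{on }\mathbb D_{j+1}.$$

We use induction on $j$. Let $k$ be the number of groups of level exactly $j$. If $k=0$, the claim follows from the case $j-1$.

Otherwise, split $\mathcal I$ into these $k$ groups and at most $k+1$ runs of lower level. There are no such runs when $j=0$. Their total weight is $w':=w(\mathcal I)-k2^j$. There are at most $2k+1$ pieces and $2k$ junctions, so (7) and the induction hypothesis give

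$$U_{\mathcal I}(\zeta)\le4k+1+16w'\operatorname{Im}\zeta\quad\text{on }\mathbb D_j .$$

The subharmonic function $U_{\mathcal I}-1-16w'\operatorname{Im}\zeta$ is thus at most $4k$ on $\mathbb D_j$. By (6), it is at most $0$ on the diameter. By the two-constants theorem (Ransford, 1995), it is at most $4k$ times the harmonic measure of the semicircular arc. With $\rho:=2^{-j-1}$, this measure equals

$$\frac2\pi\arctan\frac{2\rho\operatorname{Im}\zeta}{\rho^2-|\zeta|^2}.$$

On $\mathbb D_{j+1}$ it is at most $2\operatorname{Im}\zeta/\rho=2^{j+2}\operatorname{Im}\zeta$. Hence $U_{\mathcal I}\le1+16(w'+k2^j)\operatorname{Im}\zeta$ there, which proves the claim.

Finally, let $\mathcal I$ contain all groups and let $j$ be the largest level. Since $2^{j_i}\le2(1+\|R_i\|^{1/2})$, the hypothesis gives

$$2^j\le w(\mathcal I)\le\frac1{16\sqrt\Delta}.$$

The point $\zeta=i\sqrt\Delta$ therefore lies in $\mathbb D_{j+1}$, and the claim gives $U_{\mathcal I}(i\sqrt\Delta)\le2$. ∎
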